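\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,enumerate,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\G}{\mathscr{G}}

\begin{document}
\title{The Price of Oblivious Cooperation over Simultaneous Relay Channels with Orthogonal Relay Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends a message over one of $K$ relay channels. The relay and the destination know which outcome is present, and the source does not. Behboodi and Piantanida showed that one source code can serve a Decode-and-Forward (DF) relay and a Compress-and-Forward (CF) relay without loss. We determine how far this property extends, for discrete memoryless channels with orthogonal noiseless relay links whose outcomes all support a rate $\rho$ under the same input distribution. If one outcome uses partial DF and the others use DF or CF, the fraction of $\rho$ that can be guaranteed is exactly $3/4$. For two outcomes that both use partial DF it is exactly $2/3$, and for $K$ such outcomes it is $1/2+\Theta(1/K)$. If CF may use a time-sharing variable, it is exactly $1/K$. The upper bounds hold for all codes and come from examples in which $\rho$ equals the cut-set bound. As an application we study two erasure relay channels that differ only in the labelling of the input. There the cut-set bound is achievable if and only if the symbols heard by the two relays have G\'acs--K\"orner common information equal to their mutual information.
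\end{abstract}

\section{Introduction}
The best way to use a relay depends on the channel. Cover and El Gamal \cite{CEG} introduced the basic options. The relay may decode the message (\emph{Decode-and-Forward}, DF), decode only part of it (\emph{partial} DF), describe its observation (\emph{Compress-and-Forward}, CF), or combine partial decoding with compression. Each strategy comes with its own source code. This is a difficulty when the source does not know where the relay is, or whether there is one \cite{KS}.

The simultaneous relay channel (SRC) models this uncertainty by a set of outcomes, of which the actual one is known only to the relay and the destination. Behboodi and Piantanida \cite{BP} proved that the source can be oblivious to the choice between DF and CF: once the input distribution is fixed, one code achieves the smaller of the two rates. They compared this rate with a cut-set bound and with naive time sharing, and proposed to extend obliviousness to the presence of the relay. Inner bounds with partial DF, and capacity results under degradedness assumptions, followed in \cite{BP2}, and networks were treated in \cite{BP3}. Simeone, G\"und\"uz and Shamai \cite{SGS} had also studied two outcomes, including an inactive relay, and had observed that conditions for the optimality of DF schemes need not carry over to the compound setting. To our knowledge, the worst-case cost of obliviousness beyond DF and CF has not been determined.

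For a single relay channel, converses stronger than the cut-set bound are known \cite{Zhang,ARY,EGN}. Applied to each outcome separately, they cannot measure this cost. In all of our examples, every outcome alone achieves the cut-set bound of the SRC with the uniform input distribution. The loss arises only because the outcomes must share a \emph{codebook}.

In this paper we measure the loss for SRCs with orthogonal noiseless relay links. We show that the result of \cite{BP} already fails for partial DF. One partial DF outcome can cost a quarter of the rate, even when the only other outcome has no relay. A pair of partial DF outcomes can cost a third, and many can cost nearly a half. A coding theorem shows that none of these losses can be exceeded. If CF is allowed a time-sharing variable, then naive time sharing between the outcomes is optimal in the worst case. For a family of erasure channels with two outcomes, we also characterize exactly when there is no loss.

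Section II gives the definitions and the main results, and Section III proves them. Section IV treats the erasure channels.

\section{Problem Definitions and Main Results}
\subsection{Problem Definition}
Alphabets are finite and logarithms are natural. An SRC with orthogonal relay links has outcomes $T=1,\dots,K$. Outcome $T$ consists of a memoryless channel from the source input $X\in\X$ to the destination and relay outputs $(Y_T,Z_T)$, and a noiseless link of $C_T$ nats per channel use from the relay to the destination.

\begin{definition}[Code and capacity]
A code consists of one encoder $w\mapsto x^n(w)$ and, for each $T$, a relay mapping $J_T=f_T(Z_T^n)$ with at most $e^{nC_T}$ values and a decoder $\psi_T(Y_T^n,J_T)$. The capacity $C$ is the supremum of the rates at which the maximum error probability can be made to vanish for all $T$ at once.
\end{definition}

This is the common-message problem of \cite{BP}. The relay can be made strictly causal by sending $J_T$ during the next block. The cut-set bound \cite[Theorem II.2]{BP} takes the form
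\[
C\le \bar C\doteq\max_{P_X}\min_T\min\big\{I(X;Y_TZ_T),\ I(X;Y_T)+C_T\big\}.
\]

\begin{definition}[Supported rates]
Fix an input probability distribution (PD) $P_X$. Outcome $T$ \emph{supports} the rate $\rho$ under $P_X$
\begin{enumerate}[(i)]
\item by \emph{partial DF}, if for some $U_T$ such that $U_T-X-(Y_T,Z_T)$ is a Markov chain,
\[
\rho\le\min\big\{I(U_T;Z_T)+I(X;Y_T|U_T),\ I(X;Y_T)+C_T\big\};
\]
\item by \emph{CF}, if $\rho\le I(X;Y_T\hat Z_T)$ and $I(Z_T;\hat Z_T|Y_T)\le C_T$ for some $P_{\hat Z_T|Z_T}$;
\item by \emph{time-shared CF}, if the two inequalities in (ii) hold conditioned on $Q$, for some $P_{Q|X}$ and $P_{\hat Z_T|Z_TQ}$.
\end{enumerate}
\end{definition}

These rates are achievable on outcome $T$ alone \cite[Ch.~16]{EK}. DF is case (i) with $U_T=X$. An outcome with no relay is case (ii) with $\hat Z_T$ constant. Case (iii) is a special case of the combined strategy of \cite[Theorem 7]{CEG}. In these terms, \cite[Corollary 1]{BP} says that $C\ge\rho$ if two outcomes support $\rho$ under the same PD, one by DF and the other by CF.

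\subsection{Coding Theorem and Its Limits}
\begin{theorem}[lower bounds]\label{thm:low}
Suppose that all $K$ outcomes of an SRC with orthogonal relay links support $\rho>0$ under the same input PD. Then
\begin{enumerate}[(a)]
\item $C\ge\frac34\rho$ if one outcome uses partial DF and all the others use DF or CF;
\item $C\ge\frac23\rho$ if $K=2$ and each outcome uses partial DF or CF;
\item $C\ge\big(\frac12+\frac1{8K}\big)\rho$ if each outcome uses partial DF or CF;
\item $C\ge\frac1K\rho$ if time-shared CF is allowed as well.
\end{enumerate}
\end{theorem}

\begin{theorem}[upper bounds]\label{thm:up}
Let $\epsilon>0$ and $K\ge2$. There are SRCs with orthogonal relay links in which every outcome supports $\bar C>0$ under the uniform input PD and which have, respectively,
\begin{enumerate}[(a)]
\item one partial DF outcome, one outcome with no relay, and $C\le\big(\frac34+\epsilon\big)\bar C$;
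\item two partial DF outcomes and $C\le\big(\frac23+\epsilon\big)\bar C$;
\item $K$ partial DF outcomes and $C\le\big(\frac12+\frac1{2K}+\epsilon\big)\bar C$;
\item $K$ time-shared CF outcomes and $C\le\big(\frac1K+\epsilon\big)\bar C$.
\end{enumerate}
\end{theorem}

\begin{remark}
The constants in Theorem \ref{thm:low}(a), (b) and (d) are therefore the best possible, and the best constant in (c) is $1/2+\Theta(1/K)$. The examples are special cases of the general SRC, so they also limit any extension of \cite[Corollary 1]{BP} in that model. Their alphabets grow as $\epsilon\to0$. In (b) and (d) the outcomes are one and the same channel, up to a permutation of the components of the input.
\end{remark}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:low}}
For (d), send the whole message $K$ times, once with a code for each outcome.

For the other parts we measure rates in units of $\rho$. For a partial DF outcome put
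\[
a_T=\min\{1,I(U_T;Z_T)/\rho\},\qquad b_T=1-a_T,
\]
so that $\rho b_T\le I(X;Y_T|U_T)\le I(X;Y_T)$. For a CF outcome let $U_T$ be constant and put $(a_T,b_T)=(0,1)$. Given a probability vector $(\lambda_0,\dots,\lambda_K)$, define
\[
h(x)=\lambda_0x+\sum_{T\ge1}\lambda_T\min\{x,a_T\}=x-\sum_{T\ge1}\lambda_T(x-a_T)^+ .
\]
This function is nondecreasing and $1$-Lipschitz. Put
\[
R_T=h(b_T)+\lambda_T\max\{a_T,b_T\}=\lambda_0b_T+\lambda_T+\sum_{T'\ne0,T}\lambda_{T'}\min\{b_T,a_{T'}\}.
\]

\begin{lemma}\label{lem:slots}
$C/\rho\ge\min_T\max\{h(a_T),R_T\}$.
\end{lemma}

\begin{IEEEproof}
\textit{Code Generation:} Fix $\eta>0$. Split the block into slots $0,\dots,K$ of lengths $n\lambda_0,\dots,n\lambda_K$, omitting empty slots.
\begin{enumerate}[(i)]
\item In slot $0$, draw the codeword of each message i.i.d.\ from $P_X$.
\item For each $T\ge1$, assign to each message $w$ an independent uniform bin $\beta_T(w)$ among $\lceil e^{n\rho(1-\eta)\lambda_Ta_T}\rceil$ bins. Draw a cloud center for each bin i.i.d.\ from $P_{U_T}$.
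\item In slot $T$, draw the codeword of $w$ from $P_{X|U_T}$ around the center of $\beta_T(w)$.
\end{enumerate}

\textit{Decoding Part:} Say that a test has exponent $\alpha$ if a fixed wrong message passes it with probability at most $e^{-n\rho(\alpha-\eta')}$, where $\eta'$ vanishes with $\eta$ and the typicality parameter. Tests in different slots involve independent parts of the code, so their exponents add. When analysing a destination, we replace the relay's decision by the correct one.

Consider a receiver whose output has mutual information at least $\rho x$ with $X$, and which tests joint typicality in each slot. In slot $T'\ge1$, a wrong message either falls in the true bin, which has exponent $\lambda_{T'}a_{T'}$, or has an independent codeword, which passes with exponent $\lambda_{T'}x$. The total exponent is therefore $h(x)$.

A partial DF outcome can operate in two modes. Put $c=I(X;Y_T)/\rho$, so that $c\ge b_T$ and $c+C_T/\rho\ge1$.
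\begin{enumerate}[(i)]
\item The relay decodes $w$. This has exponent $h(a_T)$, since $I(X;Z_T)\ge I(U_T;Z_T)$. It sends a random hash of $w$ of rate $C_T$. The destination then has exponent $h(c)+C_T/\rho\ge h(1)\ge h(a_T)$.
\item The relay decodes $\beta_T(w)$ from slot $T$ and sends a random hash of it of rate $C_T$. In slot $T$ the destination tests the hash and the joint typicality of center, codeword and output. A wrong message falls in the true bin and passes with exponent $\lambda_T(a_T+b_T)=\lambda_T$. It falls in another bin and passes with exponent $\lambda_Tc+C_T/\rho\ge\lambda_T$. The other slots are treated as above with $x=b_T$. The total exponent is $R_T$.
\end{enumerate}
A CF relay uses Wyner--Ziv coding in each slot, so that the destination obtains a sequence $\hat Z_T^n$ jointly typical with the codeword and $Y_T^n$ \cite[Ch.~16]{EK}. (If $C_T>0$, erasing $\hat Z_T$ with small probability makes the link constraint strict. If $C_T=0$, then $I(X;\hat Z_T|Y_T)=0$ and $\hat Z_T$ can be dropped.) This destination has $x=1$, and the codewords in slot $T$ are independent, so its exponent is again $R_T$.

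A union bound over wrong messages and outcomes, followed by expurgation, proves the lemma.
\end{IEEEproof}

\textit{Part (a):} Let outcome $1$ use partial DF, and take $\lambda_0=b_1$ and $\lambda_1=a_1$. Then $R_1=b_1^2+a_1=1-a_1b_1$. Every other outcome has $a_T=1$ or $b_T=1$, and obtains $h(1)=b_1+a_1^2=1-a_1b_1$. Finally, $a_1b_1\le1/4$.

\textit{Part (b):} Suppose first that $a_1+a_2\le1$. Then $(R_1,R_2)$ ranges over the convex hull of $(b_1,b_2)$, $(1,a_1)$ and $(a_2,1)$. For nonnegative weights with $\mu_1+\mu_2=1$, the weighted sums of these three points are
\[
\mu_1b_1+\mu_2b_2,\qquad 1-\mu_2b_1,\qquad 1-\mu_1b_2 .
\]
If the last two are below $2/3$, the first is at least $2\sqrt{\mu_2b_1\cdot\mu_1b_2}>2/3$. By the minimax theorem, some point of the hull has both coordinates at least $2/3$.

Now suppose that $a_1+a_2>1$, with $a_1\ge a_2$. Then $R_T=1-(1-\lambda_T)a_T$. The choice $\lambda_T=a_T/(a_1+a_2)$ gives $R_1=R_2=1-a_1a_2/(a_1+a_2)$. If this is below $2/3$, then $y=3a_2-1$ satisfies $a_1y>a_2>0$. In that case take $\lambda_0=1/(3a_2)$ and $\lambda_2=1-\lambda_0$. This gives $R_2=2/3$ and
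\[
h(a_1)=\lambda_0a_1+\lambda_2a_2>\frac1{3y}+\frac y3\ge\frac23 .
\]

\textit{Part (c):} Put $t=\frac12+\frac1{4K}$, and call $T$ active if $\max\{a_T,b_T\}<t$. Take $\lambda_T=2(t-b_T)<1/K$ for active outcomes, take $\lambda_T=0$ for the others, and give the remainder to slot $0$. For $x\le t$,
\[
x-h(x)\le\sum_{T\text{ active}}2(t-b_T)(t-a_T)\le2K\Big(t-\frac12\Big)^2=\frac1{8K}.
\]
An inactive outcome obtains $h(\max\{a_T,b_T\})\ge h(t)\ge t-\frac1{8K}$. An active one obtains $R_T\ge b_T-\frac1{8K}+\frac{\lambda_T}2=t-\frac1{8K}$. This completes the proof.

\subsection{Proof of Theorem \ref{thm:up}}
Let $s$ be a large even integer, $[s]=\{1,\dots,s\}$ and $L=\ln s$. Fix any code, let the message be uniform, and run all outcomes on the same codeword $X^n$ with independent noises. By Fano's inequality, it suffices to bound the average over $T$ of $n^{-1}I(X^n;Y_T^nJ_T)$.

The \emph{hash channel} with input $G\in\G$ has output $Z=(\Phi,\Phi(G))$, where $\Phi:\G\to[s]$ is a uniformly random function, drawn afresh at each use. Its capacity is at most $L$. If $G$ is uniform and $|\G|\ge s$, two independent inputs collide under $\Phi$ with probability at most $2/s$. Since entropy dominates collision entropy, Jensen's inequality gives
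\begin{equation}\label{eq:hashcap}
I(G;Z)=H(\Phi(G)|\Phi)\ge L-\ln2 .
\end{equation}

The next lemma says that the hash is almost as informative as any other $s$-ary observation, even after conditioning on the relay message, which depends on the hash functions. Its first step is the telescoping identity of Csisz\'ar and K\"orner \cite{CK}, used for relay converses in \cite{EGN}.

\begin{lemma}\label{lem:hash}
Let $G_i\in\G$ be a function of $X_i$, and let $Z_i=(\Phi_i,\Phi_i(G_i))$ be the output of the hash channel. Let $J$ be a function of $Z^n$ with $H(J)\le nL$, and let $F=(J,F')$. Let $\tilde Z_i=(\Psi_i,\Psi_i(G_i))$, where $\Psi_i:\G\to[s]$ are arbitrary random or fixed functions. If $\Phi^n,\Psi_1,\dots,\Psi_n$ and $(X^n,F')$ are mutually independent, then
\[
I(X^n;\tilde Z^n|F)\le I(X^n;Z^n|F)+n\theta,\qquad \theta=3+\ln(3+L)+\ln(1+\ln|\G|).
\]
\end{lemma}

\begin{IEEEproof}
Put $W_i=(F,Z^{i-1},\tilde Z_{i+1}^n)$. Replacing $\tilde Z_i$ by $Z_i$ one position at a time gives
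\begin{align}
I(X^n;\tilde Z^n|F)-I(X^n;Z^n|F)&=\sum_i\big[I(X^n;\tilde Z_i|W_i)-I(X^n;Z_i|W_i)\big]\nonumber\\
&\le\sum_i\big[I(G_i;\tilde Z_i|W_i)-I(G_i;Z_i|W_i)\big],\label{eq:tele}
\end{align}
because $\Psi_i$ is independent of $(X^n,W_i)$. Let $\delta_i=I(\Phi_i;G_iW_i)$. The pair $(G_i,W_i)$ is a function of $(J,\Phi^{i-1},X^n,F',\Psi^n)$, so
\begin{equation}\label{eq:delta}
\sum_i\delta_i\le\sum_iI(\Phi_i;J|\Phi^{i-1}X^nF'\Psi^n)\le nL .
\end{equation}

Fix $i$, drop it from the notation, and put $\imath=-\ln P(G|W)$. Consider the equal mixture of the uniform PD on $[s]$ and the conditional PD of $\Psi(G)$ given $(\Psi,W)$. It gives the realized value of $\Psi(G)$ probability at least $\frac12\max\{1/s,e^{-\imath}\}$. Hence
\begin{equation}\label{eq:tilde}
I(G;\tilde Z|W)=H(\Psi(G)|\Psi W)\le\E\min\{\imath,L\}+\ln2 .
\end{equation}

To bound the other term, let $k=\lfloor\imath\rfloor$. A nonnegative integer variable with mean $\mu$ has entropy at most $1+\ln(1+\mu)$, so $H(k)\le1+\ln(1+\ln|\G|)$. The set $\mathscr A=\{g:P(g|W)>e^{-k-1}\}$ is determined by $(W,k)$, contains $G$, and has at most $e^{k+1}$ elements. Let $N$ be the number of $g\in\mathscr A\setminus\{G\}$ with $\Phi(g)=\Phi(G)$. Then
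\[
H(G|WZ)\le H(k)+\E\ln(1+N).
\]
Put $\nu=\max\{1,e^{k+1}/s\}$. Under the product PD $P_\Phi\times P_{GW}$, given $(G,W)$, the variable $N$ is binomial with mean at most $\nu$. Under that PD the mean of $e^{N/\nu}$ is therefore at most $\exp(\nu(e^{1/\nu}-1))\le e^2$. The true PD has divergence $\delta$ from the product PD, so the Donsker--Varadhan inequality gives $\E[N/\nu]\le\delta+2$. Consequently,
\[
\E\ln(1+N)\le\E\ln\nu+\ln(1+\E[N/\nu])\le\E(\imath-L)^++1+\ln(3+\delta).
\]
Since $H(G|W)=\E\imath$, we obtain
\begin{equation}\label{eq:z}
I(G;Z|W)\ge\E\min\{\imath,L\}-2-\ln(3+\delta)-\ln(1+\ln|\G|).
\end{equation}
Insert \eqref{eq:tilde} and \eqref{eq:z} in \eqref{eq:tele}, and use \eqref{eq:delta} and the concavity of the logarithm.
\end{IEEEproof}

Below, $\theta$ is evaluated with $|\X|$ in place of $|\G|$. For fixed $K$ we then have $\theta=O(\ln L)$, and each part follows by letting $s\to\infty$.

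\textit{Part (b):} Let $X=(V_1,V_2)$ with $V_T\in[s]^2$, and write $\bar T=3-T$. In outcome $T$ the destination observes $Y_T=V_T$, the relay observes $V_{\bar T}$ through the hash channel, and $C_T=\ln(s/2)$. We have $\bar C\le2L+C_T$. By \eqref{eq:hashcap}, partial DF with $U_T=V_{\bar T}$ supports this rate under the uniform PD. Thus $\bar C=3L-\ln2$.

Put $j_T=I(X^n;J_T)$. As $J_T$ is a function of $Z_T^n$, we have $I(X^n;Z_T^n|J_T)\le nL-j_T$. Apply Lemma \ref{lem:hash} with $F=J_T$ to each of the two $s$-ary components of $V_{\bar T}$. This gives
\[
H(V_{\bar T}^n)\le j_T+H(V_{\bar T}^n|J_T)\le j_T+2(nL-j_T+n\theta)=2n(L+\theta)-j_T .
\]
So whatever one relay delivers is lost on the direct link of the other outcome. It follows that
\[
I(X^n;Y_T^nJ_T)\le H(V_T^n)+j_T\le2n(L+\theta)+j_T-j_{\bar T}.
\]
Averaging over $T$ yields $C\le2L+2\theta$. Note that $2L$ is achievable without any relay.

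\textit{Parts (a) and (c):} Let $X=(V_1,\dots,V_{K+1})\in[s]^{K+1}$. Outcome $1$ has no relay and $Y_1=(V_1,V_2)$. In outcome $T\ge2$ the destination observes $Y_T=V_{T+1}$, the relay observes $(V_1,\dots,V_T)$ through the hash channel, and $C_T=\ln(s/2)$. As before, $\bar C=2L-\ln2$ is supported under the uniform PD, with $U_1$ constant and $U_T=(V_1,\dots,V_T)$ for $T\ge2$.

Set $Z_1=V_1$ and $J_1=V_1^n$, so that every destination $T$ holds $(J_T,V_{T+1}^n)$. Define
\[
F_T=(J_T,\dots,J_K),\qquad \xi_T=I(X^n;Z_T^n|F_T),
\]
with $F_{K+1}$ constant and $\xi_{K+1}=nL$. Note that $\xi_1=0$. For every $T\le K$,
\begin{equation}\label{eq:chain}
I(X^n;Z_T^n|F_{T+1})\le\xi_{T+1}+n\theta,\qquad H(V_{T+1}^n|F_{T+1})\le\xi_{T+1}+n\theta .
\end{equation}
For $T=K$ both left sides are at most $nL$. For $T<K$, both $Z_T$ and $V_{T+1}$ are $s$-ary observations of $(V_1,\dots,V_{T+1})$, and Lemma \ref{lem:hash} applies to relay $T+1$ with $F'=F_{T+2}$.

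The first inequality in \eqref{eq:chain} gives
\[
I(X^n;J_T|F_{T+1})=I(X^n;Z_T^n|F_{T+1})-\xi_T\le\xi_{T+1}-\xi_T+n\theta .
\]
Summing from $T$ to $K$ gives $I(X^n;F_T)\le nL-\xi_T+nK\theta$. Together with the second inequality,
\[
I(X^n;J_TV_{T+1}^n)\le I(X^n;F_T)+H(V_{T+1}^n|F_{T+1})\le nL+\xi_{T+1}-\xi_T+n(K+1)\theta .
\]
The average over $T$ telescopes, and $C\le(1+1/K)L+(K+1)\theta$. This proves (c), and the case $K=2$ proves (a).

\begin{remark}
The bound holds whenever destination $1$ holds a function of $(V_1^n,V_2^n)$. Part (a) therefore remains true if outcome $1$ is a DF outcome, with $Z_1=(V_1,V_2)$, $Y_1$ constant and $C_1=2L$. It also remains true for the CF outcome with $Z_1=V_1$, $Y_1=V_2$ and $C_1=L$.
\end{remark}

\textit{Part (d):} Let $X=(V_1,\dots,V_K)\in\mathbb Z_s^K$, and let $G_T$ be $X$ with $V_T$ deleted. In outcome $T$,
\[
Y_T=V_T+\Phi(G_T),\qquad Z_T=\Phi,\qquad C_T=L,
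\]
where $\Phi:\mathbb Z_s^{K-1}\to\mathbb Z_s$ is a uniformly random function, drawn afresh at each use. The relay observes only a channel state, as in \cite{ARY,TU}. Since $Y_T$ is independent of $X$, we have $\bar C\le L$. Time-shared CF with $Q=G_T$ and $\hat Z_T=\Phi(Q)$ supports $L$ under the uniform PD. Thus $\bar C=L$.

Call a value $g$ \emph{heavy} for $(T,i)$ if $\Pr\{G_{T,i}=g\}>1/L$, and \emph{light} otherwise. Fewer than $L$ values are heavy for each $(T,i)$. Let $\mathcal H_i$ be the set of $T$ for which $G_{T,i}$ is heavy. Let $D_i$ consist of $\mathcal H_i$ and, when $|\mathcal H_i|\ge2$, of $X_i$ as well. Any two of the $G_T$ determine $X$. Hence $D_i$ takes at most $K+1+\binom K2L^2\le K^2L^2$ values.

Fix $T$, and let $\Theta$ collect the entries $\Phi_i(g)$ for all $i$ and all $g$ heavy for $(T,i)$. The pair $(\Theta,J_T)$ is independent of $X^n$, and $Y_T^{i-1}$ is a function of $(X^n,\Phi^{i-1})$. Therefore
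\begin{align*}
I(X^n;Y_T^nJ_T)&\le H(D^n)+I(X^n;Y_T^n|D^n\Theta J_T)\\
&\le2n\ln(KL)+\sum_i\big[H(Y_{T,i}|D_i\Theta)-H(Y_{T,i}|X^n\Theta J_T\Phi^{i-1})\big].
\end{align*}
If $T\in\mathcal H_i$ and $|\mathcal H_i|\ge2$, then $(D_i,\Theta)$ determines $Y_{T,i}$. The first entropy in the sum is thus at most
\[
L\Pr\{\mathcal H_i=\{T\}\}+L\Pr\{T\notin\mathcal H_i\}.
\]
The second entropy equals
\[
\sum_{g\text{ light}}\Pr\{G_{T,i}=g\}(L-\delta_{i,g}),\qquad\text{where }\delta_{i,g}=I(\Phi_i(g);J_T|\Theta\Phi^{i-1}).
\]
All entries of $\Phi^n$ are independent, so $\sum_{i,g}\delta_{i,g}\le H(J_T)\le nL$. Each light value has probability at most $1/L$. Hence
\[
I(X^n;Y_T^nJ_T)\le2n\ln(KL)+n+L\sum_i\Pr\{\mathcal H_i=\{T\}\}.
\]
The events $\{\mathcal H_i=\{T\}\}$ are disjoint for different $T$. Averaging over $T$ gives $C\le L/K+2\ln(KL)+1$, which completes the proof.

\section{Application Example: The Erasure SRC}
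A strict loss needs neither large alphabets nor hash channels. Let $|\X|=qp$ and $0<r<1$. For $T=1,2$, let $x\mapsto(u_T(x),v_T(x))$ be a bijection from $\X$ to $[q]\times[p]$. In outcome $T$ the relay hears $u_T(X)$ and the destination hears $v_T(X)$, through independent erasure channels that deliver each symbol with probability $r$. The link has $C_T=r\ln q$. The two outcomes differ only in the labelling of the input. Each supports $\bar C=r\ln|\X|$ under the uniform PD, by partial DF with $U_T=u_T(X)$.

Let $X$ be uniform, $A=u_1(X)$ and $B=u_2(X)$. Join two inputs when they have the same $u_1$ or the same $u_2$, and let $\Gamma=\Gamma(X)$ be the connected component of $X$. Then $H(\Gamma)$ is the G\'acs--K\"orner common information of $A$ and $B$ \cite{GK}, and
\[
I(A;B)=H(\Gamma)+I(A;B|\Gamma).
\]

\begin{theorem}\label{thm:gk}
For this erasure SRC, $C=\bar C$ if and only if $I(A;B)=H(\Gamma)$.
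\end{theorem}

\subsection{Achievability}
Suppose that $I(A;B|\Gamma)=0$. Split the message into $(w_0,w_1,w_2,w_3)$, with rates $(1-\eta)r$ times $H(\Gamma)$, $H(A|\Gamma)$, $H(B|\Gamma)$ and $H(X|AB)$, respectively. These rates sum to $(1-\eta)\bar C$. Draw $\Gamma^n(w_0)$ from $P_\Gamma$. Around it draw $A^n(w_0,w_1)$ from $P_{A|\Gamma}$ and, independently, $B^n(w_0,w_2)$ from $P_{B|\Gamma}$. Finally draw $X^n(w_0,w_1,w_2,w_3)$ from $P_{X|AB}$. By conditional independence, each letter has the PD of $(\Gamma,A,B,X)$.

Relay $1$ decodes $(w_0,w_1)$, because the rates of $w_1$ and of $(w_0,w_1)$ are $1-\eta$ times the superposition limits $rH(A|\Gamma)$ and $rH(A)$. It forwards both, as $rH(A)=C_1$. Destination $1$ then knows $A^n$, so every unerased symbol reveals $X_i$. It decodes $(w_2,w_3)$, because the rates of $w_3$ and of $(w_2,w_3)$ are $1-\eta$ times the limits $rH(X|AB)$ and $rH(X|A)$. Outcome $2$ is symmetric.

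\subsection{Converse}
Suppose that $C=\bar C$, and take codes with $I(X^n;Y_T^nJ_T)\ge n\bar C-o(n)$ for $T=1,2$. Write $A_i=u_1(X_i)$ and $B_i=u_2(X_i)$. Let $S$ be a random set, independent of $X^n$, that contains each position independently with probability $r$.

\textit{Step 1: Each relay can almost decode its part.} We show that
\begin{equation}\label{eq:dec}
H(A^n|A_S,S)=o(n),\qquad H(B^n|B_S,S)=o(n),\qquad H(X_S|S)\ge n\bar C-o(n).
\end{equation}
Consider outcome $1$ and drop its index. The argument begins like Zhang's partial converse \cite{Zhang}. Since $Y^n$ and $J$ are independent given $X^n$, and $I(X^n;Y^n)\le nr\ln p$, we have
\[
I(A^n;J)=I(X^n;J)\ge nr\ln q-o(n).
\]
Both $H(J)$ and $I(A^n;Z^n)$ are at most $nr\ln q$. Hence $H(J|A^n)=o(n)$ and $I(A^n;Z^n|J)=o(n)$.

Let $E_i\in\{0,1\}$ indicate an erasure at the relay. Put $W_i=(J,A^{i-1})$, $\imath_i=-\ln P(A_i|W_i)$ and $\delta_i=I(E_i;A_iW_i)$. The $E_i$ are independent of each other and of $A^n$, so $\sum_i\delta_i\le H(J|A^n)=o(n)$. By Pinsker's inequality, $\pi_i=\E[E_i|A_iW_i]$ satisfies $\E(\pi_i-(1-r))^2\le\delta_i/2$. Also $\Pr\{\imath_i>\ln q+t\}\le e^{-t}$, so $\E\imath_i^2\le(\ln q+2)^2$. Bounding entropy by cross-entropy and using Cauchy--Schwarz,
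\[
H(A_i|Z_iW_i)\le\E[\imath_iE_i]=\E[\imath_i\pi_i]\le(1-r)H(A_i|W_i)+(\ln q+2)\sqrt{\delta_i/2}.
\]
Sum over $i$, recalling that $J$ is a function of $Z^n$. This gives
\[
H(A^n|Z^n)\le(1-r)H(A^n|J)+o(n)=(1-r)H(A^n|Z^n)+o(n).
\]
The first claim in \eqref{eq:dec} follows, and the second is symmetric. For the third, take $S$ to be the set of positions that the destination receives. Then
\[
I(X^n;Y^nJ)\le I(X^n;Y^nA^n)\le H(X_SA^n|S)\le H(X_S|S)+o(n).
\]

\textit{Step 2: Three blocks.} Put $\sigma=\min\{r/2,1-r\}$ and $m=\sigma n$. Assign each position independently to $S_0$ with probability $r-2\sigma$, to each of $S_1,S_2,S_3$ with probability $\sigma$, and otherwise to none of them. For distinct $j,k\ge1$, the set $S_0\cup S_j\cup S_k$ is distributed as $S$. Let $\tilde H$ denote entropy conditioned on the assignment and on $X_{S_0}$. By \eqref{eq:dec},
\begin{equation}\label{eq:blocks}
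\tilde H(A^n|A_{S_j}A_{S_k})+\tilde H(B^n|B_{S_j}B_{S_k})=o(n),\qquad \tilde H(X_{S_j}X_{S_k})\ge2m\ln|\X|-o(n).
\end{equation}
The last entropy is at most $2mH(\bar P)$, where $\bar P=n^{-1}\sum_iP_{X_i}$. So $\bar P$ tends to the uniform PD.

Let $W=(B_{S_2},A_{S_3})$. This choice parallels the way in which a matroid tensor product with $U_{2,3}$ yields a modular extension \cite{Berczi}. By \eqref{eq:blocks},
\begin{equation}\label{eq:flat}
\tilde H(X_{S_1}|A_{S_1}W)\ge\tilde H(X_{S_1}|A_{S_1}X_{S_2})-\tilde H(A_{S_3}|A_{S_1}A_{S_2})\ge m\ln p-o(n).
\end{equation}
Exchanging $A$ with $B$ and $S_2$ with $S_3$ gives the same bound on $\tilde H(X_{S_1}|B_{S_1}W)$. Moreover,
\begin{align*}
\tilde H(W)&\ge\tilde H(X_{S_2}X_{S_3})-2m\ln p\ge2m\ln q-o(n),\\
\tilde H(X_{S_1}W)&\le\tilde H(X_{S_1})+\tilde H(A_{S_3}B_{S_3})+\tilde H(B_{S_2}|B_{S_1}B_{S_3})\le m\ln|\X|+mH(AB)+o(n),
\end{align*}
where the last step uses the convergence of $\bar P$. Subtracting,
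\begin{equation}\label{eq:small}
\tilde H(X_{S_1}|W)\le m\big(\ln|\X|-I(A;B)\big)+o(n).
\end{equation}

\textit{Step 3: Reduction to one letter.} For a PD $P$ on $\X$, put
\[
\Delta(P)=2\ln p-H_P(X|A)-H_P(X|B)\ge0 .
\]
If $\Delta(P)=0$, then $P$ is constant on every level set of $u_1$ and of $u_2$, and hence on every component. In that case $H_P(X)\ge\E_P\ln|\Gamma(X)|$. By continuity and compactness, for each $\gamma>0$ there is $\Lambda<\infty$ such that every $P$ satisfies
\[
H_P(X)\ge\E_P\ln|\Gamma(X)|-\gamma-\Lambda\Delta(P).
\]
For $i\in S_1$, apply this to the conditional PD of $X_i$ given the assignment, $X_{S_0}$, $W$ and the earlier symbols of $X_{S_1}$. Sum over $i$ and take expectations. By the chain rule, \eqref{eq:flat} and its counterpart for $B$, the terms $\Delta$ contribute $o(n)$. Under the uniform PD, $\E\ln|\Gamma(X)|=\ln|\X|-H(\Gamma)$. Therefore
\[
\tilde H(X_{S_1}|W)\ge m\big(\ln|\X|-H(\Gamma)-\gamma\big)-o(n).
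\]
Comparing with \eqref{eq:small}, and letting $n\to\infty$ and then $\gamma\to0$, gives $I(A;B)\le H(\Gamma)$. This proves Theorem \ref{thm:gk}.

\begin{remark}
There is no loss when the two relays hear the same symbol, and none when they hear independent symbols. For an intermediate case take $\X=\mathbb Z_6$. Let $u_1$ identify the pairs $\{0,1\},\{2,3\},\{4,5\}$, let $u_2$ identify $\{1,2\},\{3,4\},\{5,0\}$, and let $v_1=v_2$ be the parity. Then $H(\Gamma)=0$ and $I(A;B)=\ln(3/2)$. So $C<\bar C$ for every $0<r<1$, although the direct link is the same in both outcomes.
\end{remark}

\section{Summary and Discussions}
For DF and CF, a common input distribution is all that an oblivious source needs \cite{BP}. For the other classical strategies the structure of the codebook matters as well. With orthogonal relay links and a common input distribution, the guaranteed fraction of the rate is $3/4$ with one partial DF outcome and $2/3$ for a pair of them, and it tends to $1/2$ for many. With time-shared CF it is $1/K$.

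Two questions remain. For $K\ge3$ partial DF outcomes we have located the best constant only between $\frac12+\frac1{8K}$ and $\frac12+\frac1{2K}$. Also, the outcome without a relay in Theorem \ref{thm:up}(a) has its own direct link. The setting of \cite{KS}, where the direct link is unchanged and the performance should improve when the relay is present, calls for a separate analysis.

\end{document}
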